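# A Short Proof for Crane Scheduling with Bounded Energy Buffer and Processing Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crane that lowers a container can recover energy and spend it on the next lift, provided that this lift happens nearby. Gao, Jaehn, Li, Ma and Zhang modelled this with a single crane on a line of integer slots. They showed that $n$ jobs can be scheduled with minimum energy in $O(n^{4k}k^{O(k)})$ time when the energy buffer $e$ and all processing lengths are at most $k$, where $k\ge1$. We give a simpler proof. First, one application of Euler's theorem turns the problem into a capacitated assignment problem whose cost is a sum of one term per job. Then, a dynamic program with a single transition rule solves it in $O(n^{2e+2}k^{O(k)})$ time, which implies their bound. Finally, under the same assumptions, an optional exchange argument reduces the running time to $O(n^2k^{O(k)})$, so the problem is fixed-parameter tractable in $k$.

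## 1 Introduction

Gantry cranes in a container terminal spend much of their energy on lifting. Part of it can be recovered when a container is lowered, for example with a flywheel [4], but it can be stored only briefly. The order in which containers are moved therefore affects the energy consumed. Gao et al. [5] capture this with an *energy buffer*: a lift is free if the crane has travelled at most distance $e$ since the previous drop. Their main exact result [5, Theorem 7] is a dynamic program (DP) that runs in polynomial time when the buffer and the processing lengths are bounded by a constant.

Several related sequencing problems have been studied. Gilmore and Gomory [6] minimized the total cost of the moves between jobs on a line, and Vairaktarakis [10] showed that the bottleneck version of their problem is NP-complete. Atallah and Kosaraju [1] solved the stacker crane problem on a path, and Chen et al. [2] treated every fixed topology. Cosmadakis and Papadimitriou [3] and Kowalik et al. [8] approached the many-visits traveling salesman problem by separating a connecting subgraph from the remaining flow. Mannens et al. [9] gave a DP over degrees and partitions for connected flows on graphs of bounded treewidth.

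The closest work is the proof in [5]. It builds a two-level graph and derives a formula for the number of edges needed to semi-Eulerize it. The DP then evaluates that formula: it charges vertices for their degree imbalance, keeps flags recording which components may still be Eulerian, detects when a component is complete, and adds a correction for the last slots.

We take from [5] the Eulerian viewpoint and the left-to-right sweep that remembers degrees and connectivity. What we change is the quantity being minimized. Each job either selects the slot of the next lift, subject to a capacity, or selects a depot. The capacities replace the degree imbalances by the number of jobs sent to the depot. The depot joins all unbalanced components into one, so no flags are needed. Components are counted when they merge, so there is no completion test and no final correction. The two-level graph and the semi-Eulerization formula are not used. Since we handle one job at a time, we also need neither to enumerate how the jobs at a slot are split nor to treat gaps between slots separately. The only outside theorem we use is Euler's.

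**Paper Organization.** Section 2 defines the problem. Section 3 relates schedules to assignments, with the proof in Appendix A. Section 4 gives the DP and completes the proof of the theorem of [5]. Section 5 and Appendix B, which that proof does not need, improve the running time to $O(n^2k^{O(k)})$. Section 6 concludes.

## 2 Problem Formulation

An instance consists of an integer energy buffer $e\ge0$ and $n\ge 1$ jobs. Job $j$ moves a container from an integer slot $s_j$, its *origin*, to an integer slot $t_j$, its *destination*. Its *processing length* is $l_j=|s_j-t_j|$.

A *schedule* is an ordering of the jobs. A job $j'$ is *free* if it directly follows a job $j$ with $|s_{j'}-t_j|\le e$. Every other job, including the first, consumes one unit of energy. The goal is a schedule of minimum total energy.

For example, let $e=1$ and let the jobs $1,2,3$ be $(s_j,t_j)=(2,1),(1,3),(4,6)$. The order $1,2,3$ consumes one unit. The order $2,1,3$ consumes two, because job 3 is no longer free.

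Let $k=\max\{e,l_1,\dots,l_n\}$. We assume $k\ge1$; for $k=0$ the optimum is just the number of distinct origins. Running times refer to the unit-cost RAM, and $k^{O(k)}$ is read as a constant when $k=1$.

## 3 Relationship to Capacitated Assignment

In this section, we describe a schedule by recording only the slot at which each job's energy is reused. Let $S$ be the set of origins, and let $d(x)$ be the number of jobs with origin $x$. The slots at which the energy of job $j$ can be reused form the set
$$A_j=\{x\in S:\ |x-t_j|\le e\}.$$
We add a new vertex $\star$, the *depot*, to stand for energy that is not reused.

**Definition 1.** An *assignment* is a sequence $y=(y_1,\dots,y_n)$ with $y_j\in A_j\cup\{\star\}$ in which each $x\in S$ occurs at most $d(x)$ times. Its graph $G(y)$ is the directed multigraph on $S\cup\{\star\}$ with one arc $s_j\to y_j$ for each job $j$. Let $r(y)$ be the number of occurrences of $\star$ in $y$, and let $c(y)$ be the number of components of $G(y)$. We set
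$$\operatorname{cost}(y)=r(y)+c(y)-1.$$

Throughout, components are weakly connected components, and isolated vertices count as components.

In the example of Section 2, the assignment $(1,4,\star)$ gives the path $2\to1\to4\to\star$ and has cost 1. The assignment $(1,2,\star)$ gives the cycle $2\to1\to2$ and the arc $4\to\star$. Its cost is 2, where the extra unit pays for starting the cycle.

**Lemma 2.** *The minimum energy of a schedule equals the minimum cost of an assignment. Given an assignment $y$ and its graph, a schedule of energy at most $\operatorname{cost}(y)$ can be found in $O(n)$ time.*

The proof, in Appendix A, adds arcs at the depot and follows an Euler circuit.

## 4 Bounded Energy Buffer and Processing Lengths

In this section, we compute an assignment of minimum cost. Since $2e+2\le 2k+2\le4k$, the following statement contains [5, Theorem 7].

**Theorem 3.** *Let $k=\max\{e,l_1,\dots,l_n\}\ge1$. Dynamic programming finds a schedule of minimum energy in $O(n^{2e+2}k^{O(k)})$ time, and hence in $O(n^{4k}k^{O(k)})$ time.*

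The idea is to choose $y_1,y_2,\dots$ in order of destination. Each choice, and its contribution to the cost, depends only on the slots near the current destination.

Number the jobs so that $t_1\le\dots\le t_n$. Insert the arcs of $G(y)$ in this order, starting from $|S|+1$ isolated vertices. An arc lowers the number of components by one if its ends lie in different components, and otherwise leaves it unchanged. Hence
$$\operatorname{cost}(y)=|S|+\sum_{i=1}^n w_i,\qquad w_i=\mathbf 1\{y_i=\star\}-\mathbf 1\{\text{arc } i\text{ joins two different components}\}.\tag{1}$$
Both ends of arc $i$ lie in the *window*
$$W_i=\{\star\}\cup\{x\in S:\ |x-t_i|\le k\}.$$
We put $A_{n+1}=W_{n+1}=\emptyset$.

**Definition 4.** The *state* of a prefix $(y_1,\dots,y_{i-1})$ of an assignment is the pair $\sigma=(\lambda,\pi)$ defined as follows.

1. For $x\in A_i$, the *load* $\lambda(x)$ is the number of occurrences of $x$ in the prefix.
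2. The partition $\pi$ of $W_i$ puts two vertices in the same block exactly when the first $i-1$ arcs place them in the same component.

For the transition, we choose $z=y_i$, which is either $\star$ or a slot of $A_i$ with $\lambda(z)<d(z)$. The weight of this choice is
$$w_i(\sigma,z)=\mathbf 1\{z=\star\}-\mathbf 1\{s_i\text{ and }z\text{ lie in different blocks of }\pi\}.$$
The next state $T_i(\sigma,z)$ is obtained in two steps.

- **Insert the arc.** If $z\neq\star$, increase $\lambda(z)$ by one. Merge the blocks of $s_i$ and $z$.
- **Move the window.** Restrict $\lambda$ to $A_i\cap A_{i+1}$ and $\pi$ to $W_i\cap W_{i+1}$. Give each slot of $A_{i+1}\setminus A_i$ load zero, and make each slot of $W_{i+1}\setminus W_i$ a singleton block.

The initial state $\sigma_1$ has zero loads and singleton blocks. We set $f(1,\sigma_1)=|S|$ and compute, over the reachable states,
$$f(i+1,\sigma')=\min\bigl\{f(i,\sigma)+w_i(\sigma,z):\ T_i(\sigma,z)=\sigma'\bigr\}.\tag{2}$$
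Stage $n+1$ has a single state, the empty one. Its value is the output.

**Correctness.** Suppose that $\sigma$ is the state of $(y_1,\dots,y_{i-1})$. The permitted values of $z$ are exactly those that respect the capacities, and $w_i(\sigma,z)$ is the term $w_i$ of (1). The first step of the transition gives the correct loads on $A_i$ and the correct partition of $W_i$ after arc $i$ is inserted.

For the second step, recall that the destinations are sorted. A slot of $A_{i+1}\setminus A_i$ exceeds $t_i+e$, so none of the jobs $1,\dots,i$ has selected it. A slot of $W_{i+1}\setminus W_i$ exceeds $t_i+k$, so none of their arcs touches it. Thus $T_i(\sigma,z)$ is the state of $(y_1,\dots,y_{i-1},z)$.

By induction, the sequences of $n$ transitions from $\sigma_1$ correspond exactly to the assignments. By (1), the output is the minimum cost. Backtracking gives an assignment of that cost, and Lemma 2 turns it into an optimal schedule.

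**Time Complexity.** Sorting the jobs and listing all $d(x)$, $A_i$ and $W_i$ takes $O(n^2)$ time. Since $|A_i|\le2e+1$ and $|W_i|\le2k+2$, each stage has at most
$$(n+1)^{2e+1}(2k+2)^{2k+2}=O(n^{2e+1}k^{O(k)})$$
states. Each state has at most $2e+2$ transitions, each computable in $k^{O(1)}$ time. If we label each block by the position of its first member in $W_i$, a state is a string of $O(k)$ integers of size $O(n+k)$, so radix sort groups equal states within the same bound. The $n$ stages take $O(n^{2e+2}k^{O(k)})$ time in total. This proves Theorem 3. ∎

## 5 Removing the Parameter from the Exponent

In this section, we show that most states can be discarded.

**Theorem 5.** *Let $k=\max\{e,l_1,\dots,l_n\}\ge1$. A schedule of minimum energy can be found in $O(n^2k^{O(k)})$ time.*

Only the arcs of a spanning forest matter for connectivity, and few of them enter any one slot. The other jobs can be made to fill the slots from left to right. Fixing a connecting subgraph and adjusting the rest is an idea from [3, 8, 9]. The exchange we use is the usual one behind greedy matching in convex bipartite graphs [7].

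**Definition 6.** A state $(\lambda,\pi)$ at stage $i$ is *left-filled* if there are no slots $x<x'$ in $A_i$ with $\lambda(x)<d(x)-4k$ and $\lambda(x')>4k$.

**Lemma 7.** *There is an assignment of minimum cost all of whose prefixes have left-filled states.*

The proof is in Appendix B. We run recurrence (2) and discard every state that is not left-filled.

**Correctness.** Every surviving sequence of $n$ transitions is an assignment, and by Lemma 7 one of minimum cost survives. Lemma 2 again gives the schedule.

**Time Complexity.** In a left-filled state, let $p$ be the leftmost slot of $A_i$ with $\lambda(p)<d(p)-4k$, if there is one. Each slot $x$ to the left of $p$, or every slot if $p$ does not exist, has load in $[d(x)-4k,\,d(x)]$. Each slot to the right of $p$ has load in $[0,4k]$. There are therefore at most
$$(2e+2)(n+1)(4k+1)^{2e+1}$$
load vectors, and so $O(nk^{O(k)})$ states per stage. Testing a state takes $k^{O(1)}$ time, and the $n$ stages take $O(n^2k^{O(k)})$ time. This proves Theorem 5. ∎

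## 6 Conclusion

We have reproved the theorem of Gao et al. for bounded energy buffer and processing lengths by writing the energy as a sum of local terms over a capacitated assignment. The same formulation shows that the problem is fixed-parameter tractable in the common bound $k$. Lemma 2 holds for all instances, but both algorithms need short jobs to keep the window small. Natural next questions are whether the dependence on $n$ can be made nearly linear, and whether the factor $k^{O(k)}$ can be lowered to $2^{O(k)}$.

## A Proof of Lemma 2

We use Euler's theorem: a weakly connected directed multigraph in which every vertex has equal indegree and outdegree has a closed walk that uses each arc exactly once. Such a walk can be found in linear time. Balancing a graph through an extra vertex, as we do below, is a standard device.

*1. From a schedule to an assignment.* If job $j$ is directly followed by a free job $j'$, put $y_j=s_{j'}$. Otherwise put $y_j=\star$. Different jobs have different successors, so each $x\in S$ occurs at most $d(x)$ times.

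Cut the schedule before each job that is not free. The number of pieces is the energy. It also equals $r(y)$, because exactly the last job of each piece selects $\star$. The arcs of each piece form a walk ending at $\star$, so $c(y)=1$. Hence $\operatorname{cost}(y)$ equals the energy.

*2. From an assignment to a schedule.* In $G(y)$, each $x\in S$ has outdegree $d(x)$ and indegree at most $d(x)$. Add arcs $\star\to x$ until its indegree is $d(x)$. All vertices of $S$ are now balanced, so $\star$ is balanced too, and its outdegree is $r(y)$.

Next, choose a vertex $x$ in each of the $c(y)-1$ components of $G(y)$ that do not contain $\star$, and add the two arcs $\star\to x$ and $x\to\star$. The resulting graph is balanced and weakly connected. It has $O(n)$ arcs, and $\star$ has outdegree $\operatorname{cost}(y)$.

Take an Euler circuit starting at $\star$, and schedule the jobs in the order of their arcs. The visits to $\star$ cut the circuit into $\operatorname{cost}(y)$ pieces. Every added arc touches $\star$, so the job arcs within a piece are consecutive. If the arc of $j'$ directly follows that of $j$ within a piece, then $s_{j'}=y_j\in A_j$, so $j'$ is free. Each piece therefore consumes at most one unit of energy. ∎

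## B Proof of Lemma 7

Order the slots naturally and put $\star$ last. Let $y$ be the lexicographically smallest assignment of minimum cost. Let $F$ be a set of jobs whose arcs, ignoring directions, form a spanning tree of each component of $G(y)$. Changing the slots selected by jobs outside $F$ to other slots leaves $r$ unchanged and cannot increase $c$. Hence no such change can produce a lexicographically smaller assignment.

At most $4k$ jobs of $F$ select any given slot $x$. Indeed, a forest has no loops or parallel edges, so their origins are distinct and differ from $x$. Each of these origins is within distance $k+e\le2k$ of $x$.

Suppose that the state $(\lambda,\pi)$ of $(y_1,\dots,y_{i-1})$ has slots $x<x'$ in $A_i$ with $\lambda(x)<d(x)-4k$ and $\lambda(x')>4k$. Then some job $h<i$ outside $F$ has $y_h=x'$. This job may also select $x$, since
$$t_h-e\le t_i-e\le x<x'\le t_h+e.$$

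If $x$ occurs fewer than $d(x)$ times in $y$, change $y_h$ to $x$. Otherwise $x$ occurs $d(x)-\lambda(x)>4k$ times among $y_i,\dots,y_n$, so some job $j\ge i$ outside $F$ has $y_j=x$. This job may also select $x'$, since
$$t_j-e\le x<x'\le t_i+e\le t_j+e.$$
In this case, exchange $y_h$ and $y_j$.

Either way, the capacities are respected and only jobs outside $F$ change. The first changed entry is $y_h$, and it decreases. This contradicts the choice of $y$. ∎
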